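\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Uref}{U_{\mathrm{ref}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PX}{\mathsf{X}}
\newcommand{\PY}{\mathsf{Y}}
\newcommand{\PZ}{\mathsf{Z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bfseries The Cost of Rescaling Margins in Quantum Machine Learning\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Margin bounds for quantum neural networks involve the margin $\gamma$ through two ratios. One is $H/\gamma$, where $H$ measures the generators of the trainable encoding. The other is $b/\gamma$, where $b$ bounds the distance of the post-encoding unitary from a reference. In classical networks such ratios reflect the freedom to rescale the last layer. Unitary circuits lack this freedom, and we ask what it costs to rescale their margins. For an $n$-qubit encoding with $L$ angles, each applied in one layer, raising the margin from $\gamma$ to $1/2$ multiplies $H$ by $\Theta\big(\gamma^{-1}\min\{\gamma^{-1},\,2^{n/2},\,\sqrt{\ln 2L}\}\big)$ in the worst case. This improves on the factor $\gamma^{-2}$ of majority voting, and we also determine the dependence on the target margin. For a fixed encoding, the same increase requires a new distance bound $b'$ with $\ln b'=\Theta(\gamma^{-2}\ln(2+b\gamma^2)+\ln n)$. When the margin is lowered the roles are reversed: $b$ can be reduced in proportion, while $H$ cannot.
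\end{abstract}

\section{Introduction}

The margin of a classifier measures how decisively it prefers the correct label. For a classical neural network the raw margin says nothing about generalization, because multiplying the last layer by a constant multiplies every margin and changes no prediction. Classical bounds therefore divide the margin by a norm of the weights \citep{bartlett2017}, and the resulting ratio is invariant under rescaling.

Margin bounds for quantum neural networks (QNNs) have the same appearance. \citet{hur2025} obtained a bound in terms of $b/\gamma$, where $b$ is the distance of the trainable unitary from a reference. \citet{ryu2026} placed a trainable encoding in front of this unitary. When all parameters lie in the encoding, their bound depends on the margin through $H/\gamma$, where $H$ is the norm of the encoding generators. In their experiments, however, the unnormalized inverse margin predicted the generalization gap about as well as or better than the measures derived from these bounds.

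This raises the question of whether a quantum margin can be rescaled at all. A QNN outputs probabilities and has no last layer to multiply. Given a QNN of margin $\gamma$, is there another one of the same form that makes the same decisions with margin $1/2$, while $H$ or $b$ grows only by $O(1/\gamma)$? If so, the corresponding ratio reflects a symmetry, as it does classically. If not, the margin carries information that the ratio discards.

We answer this question for the encoding and for the post-encoding unitary, which we call the \emph{head}.
\begin{itemize}
\item We determine, up to absolute constants, the factor by which $H$ must grow, jointly in the number of qubits, the number of angles, the initial margin and the target margin (Theorem~\ref{thm:enc}). It is $\Theta(1/\gamma)$ for a bounded number of qubits at any depth. In general there is an extra factor of at most $O(\sqrt{\ln 2L})$, and this factor is necessary for networks on as few as $O(\log\log L)$ qubits.
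\item For fixed encodings, we determine the required distance bound up to constants in the exponent (Theorem~\ref{thm:head}). It is exponential in $\gamma^{-2}$, and no function of $b$ and $\gamma$ alone bounds it.
\item We show that $b$ can be lowered in proportion to the margin, whereas halving $H$ can make the margin exponentially small in $L$ (Proposition~\ref{prop:down}).
\end{itemize}
Each part of a QNN can thus be rescaled in one direction only, and the two directions are opposite.

\section{Related Work}

\paragraph{Margins and single-shot classification.}
\citet{hur2025} and \citet{ryu2026} bound the risk of a given QNN and do not consider transformations of the network. \citet{recio2024} study classifiers that return their label reliably in one shot. They treat a majority vote as one large model, and they derive depth lower bounds from the continuity of the embedding. In our setting, voting multiplies $H$ by $O(\gamma^{-2})$ and continuity gives a lower bound of $\Omega(\gamma^{-1})$. Theorem~\ref{thm:enc} shows that neither is tight in general.

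\paragraph{Amplitude estimation and superreplication.}
Amplitude estimation \citep{brassard2002} resolves a binary margin $\gamma$ with $O(1/\gamma)$ runs of a circuit and its inverse. It returns to each angle many times, so it leaves the product form assumed by the margin bounds. For a black-box circuit without inverses, \citet{chen2025} uses $O(\min\{2^{3n/2}/\gamma,\gamma^{-2}\})$ calls. Our upper bound builds on gate superreplication. \citet{dur2015} simulate $T$ parallel phase gates by roughly $\sqrt T$ of them by truncating the spectrum of the collective generator, and \citet{chiribella2015} treat general gates by truncating to small irreducible representations. These protocols work on typical inputs. As the latter paper points out, they fail on tensor powers of a state, which are the inputs that voting produces. We remove this obstacle by adding complex-conjugate copies. Access to the conjugate circuit has been studied as a resource by \citet{tang2025}.

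\paragraph{One-way communication.}
Our lower bounds use the random access code argument of \citet{nayak1999} and the majority encoding of \citet{jayram2008}. The use of large alphabets to handle small error follows \citet{jayram2013}. Nayak's bound already shows that raising a margin can force an exponentially large \emph{dimension}. Theorem~\ref{thm:head} concerns the distance bound, which can be small in any dimension, and identifies its dependence on $b$ and $n$. Its upper bound uses a random sketch of the state, in the spirit of \citet{gosset2019}, and the derandomization of \citet{newman1991}.

\section{Preliminaries}

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_1$ for the trace or $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\cdot\|_{2,1}$ adds up the lengths of the columns of a matrix, so it dominates the trace norm. The symbols $c$, $C$, $\asymp$ and $\gtrsim$ refer to absolute positive constants.

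\paragraph{Networks and margins.}
We use the model of \citet{ryu2026}. A \emph{network} on $n$ qubits, with $N=2^n$, encodes an input $x$ as
\begin{equation}\label{eq:form}
\psi(x;\phi)=e^{iH_L\phi_L}W_L(x)\cdots e^{iH_1\phi_1}W_1(x)\,W_0(x)\,|0\rangle^{\otimes n},\qquad \phi\in[-\pi,\pi]^L,
\end{equation}
with arbitrary unitaries $W_j(x)$ and Hermitian generators $H_j$. Its \emph{generator norm} is $H=(\sum_j\|H_j\|^2)^{1/2}$. The network then applies a head $U$ from a class with \emph{distance bound} $b$, meaning that $\|U-\Uref\|_{2,1}\le b$ for a common unitary $\Uref$. Finally it measures a POVM $\{E_y\}$, which gives class probabilities $h(x;\phi,U)_y$. The margin of a label $y$ is $h_y-\max_{i\ne y}h_i$. For labels $y=\pm1$ it equals $yf$, where $f=h_+-h_-$ is the \emph{score}. The encoding is \emph{fixed} if $L=0$, and the head is \emph{trivial} if the class is $\{I\}$.

\paragraph{Margin bounds.}
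Let $E=(\sum_y\|E_y\|^2)^{1/2}$. For $m$ samples, the complexity term in the bound of \citet{ryu2026} is $\widetilde O\big((bE/\gamma)\sqrt{n/m}+\sqrt{L/m}\big)$. For a trivial head and $EH\sqrt L\ge2\gamma$, it is $O\big(\sqrt{(L/m)\ln(EH\sqrt L/\gamma)}\big)$. These bounds motivate our choice of costs and are not used in the proofs.

\paragraph{Amplifiers.}
A \emph{$(\gamma,\epsilon)$-amplifier} of a network is a second network of the form \eqref{eq:form}, on any number of qubits, together with a map $U\mapsto U'$ between the head classes. It has the same inputs, the same labels, and the same angles in the same order. For all $x,y,\phi,U$ we require
\begin{equation*}
h(x;\phi,U)_y-\max_{i\ne y}h(x;\phi,U)_i\ge\gamma\quad\Longrightarrow\quad h'(x;\phi,U')_y\ge1-\epsilon .
\end{equation*}
Primes mark the objects of the amplifier. Margins of at least $\gamma$ become margins of at least $1-2\epsilon$, and the trained angles are reused without retraining.

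\section{The Cost of Rescaling a Margin}

\paragraph{Trainable encodings.}
Let $\Lambda(n,L,\gamma,\epsilon)$ be the infimum of all $\lambda$ such that every $n$-qubit network with $L$ angles has a $(\gamma,\epsilon)$-amplifier with $H'\le\lambda H$.

\begin{theorem}\label{thm:enc}
Let $n,L\ge1$, $0<\gamma\le1/2$ and $0<\epsilon\le1/4$, and put $\ell=\ln(1/\epsilon)$. Then
\begin{equation*}
\Lambda(n,L,\gamma,\epsilon)\asymp\frac{\ell}{\gamma}\,\min\left\{\frac1\gamma,\ \sqrt{1+\frac{\min\{2^n,\ln L\}}{\ell}}\right\}.
\end{equation*}
The upper bound holds for each generator separately and for any number of classes. It uses $O(n\ell/\gamma^2)$ qubits and keeps a trivial head trivial. The lower bound holds for binary networks with a trivial head whose generators have eigenvalues $\pm1/2$.
\end{theorem}

At $\epsilon=1/4$, the ratio of generator norm to margin therefore grows by at most $O(\min\{2^{n/2},\sqrt{\ln2L}\})$. For single-qubit circuits it is preserved up to a constant. Amplitude estimation has no such overhead, so the extra factor is the price of applying each angle in one layer.

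For Pauli rotations the cost is also a gate count. The generators of our amplifier then have integer eigenvalues of modulus at most $\lambda/2$. As in \citet{dur2015}, each layer can be implemented by writing the eigenvalue in unary and rotating at most $\lambda$ ancillas in parallel by the angle $\phi_j$.

The factor $1/\gamma$ persists if the angles may be changed.

\begin{proposition}\label{prop:reparam}
Let $L\ge1$ and $0<\gamma\le1/2$. There is a one-qubit network with $L$ angles and a trivial head for which every $(\gamma,1/4)$-amplifier has $H'/H\ge c/\gamma-1$, even if the amplifier is run at angles $\Phi(\phi)\in[-\pi,\pi]^L$ for an arbitrary map $\Phi$.
\end{proposition}

\paragraph{Fixed encodings.}
Let $B(n,b,\gamma)$ be the infimum of all $b'$ such that every binary $n$-qubit network with a fixed encoding and distance bound $b$ has a $(\gamma,1/4)$-amplifier with distance bound $b'$. Every head class has distance bound $2^{n+1}$, so larger $b$ need not be considered.

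\begin{theorem}\label{thm:head}
There is $\gamma_0>0$ such that, whenever $0<\gamma\le\gamma_0$, $2^n>\gamma^{-2}$ and $3\le b\le2^{n+1}$,
\begin{equation*}
\ln B(n,b,\gamma)\asymp\frac{\ln(2+b\gamma^2)}{\gamma^2}+\ln n .
\end{equation*}
\end{theorem}

Classical rescaling would suggest $B\asymp b/\gamma$. Instead, $B$ is exponential in $\gamma^{-2}$ already at $b=3$, and it is unbounded in $n$ when $b$ and $\gamma$ are held fixed.

\paragraph{Lowering the margin.}
In the other direction, the head is the part that can be rescaled. Table~\ref{tab:summary} collects the four cases.

\begin{proposition}\label{prop:down}
(a) Let $0<\tau\le1/24$. For every binary network with a fixed encoding, distance bound $b$ and score $f$, there is one on $n+3$ qubits with distance bound $8\pi\tau b$ and score exactly $\tau f$.

(b) Let $\tau>0$. There is a one-qubit network with a trivial head and an input at which $|f|=1$ for all $\phi\in\{0,\pi\}^L$, with the following property. Any network with $H'\le\tau H$ and one head that reproduces these $2^L$ decisions with margin $\gamma'$ has $\gamma'\le(\pi\tau/2)^L$.
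\end{proposition}

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
 & Raising the margin from $\gamma$ to $1/2$ & Shrinking the norm by a small factor $\tau$\\
\midrule
Encoding & $H'/H\asymp\gamma^{-1}\min\{\gamma^{-1},2^{n/2},\sqrt{\ln2L}\}$ & margin can fall to $(\pi\tau/2)^L$\\
Head & $\ln b'\asymp\gamma^{-2}\ln(2+b\gamma^2)+\ln n$ & margin $\Omega(\tau\gamma)$ can be kept\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of rescaling each part of a QNN.}
\label{tab:summary}
\end{table}

\paragraph{Proof sketch.}
Complete proofs are given in the appendices. Theorem~\ref{thm:enc} has four steps.
(1)~We run $T\asymp\ell/\gamma^2$ copies of the network beside $T$ complex-conjugate copies that are never measured. Each collective generator then has mean zero, whatever the input and the earlier angles, so its spectrum can be cut off near $\sqrt T$.
(2)~Adding the truncation errors over the layers costs $\sqrt{\ln L}$. Alternatively, one invariant subspace serves all layers at once and costs $2^{n/2}$.
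(3)~For the lower bound, the early angles of a network determine a vector $\theta\in\bbR^t$ with $t$ as large as a constant times $\ln L$, and the late angles choose a linear test of $\theta$. The amplifier must store $\Omega(t)$ bits about $\theta$ before it sees the test.
(4)~We average its state over the angles that give the same $\theta$. Cauchy estimates for this average bound the stored information in terms of $H'$.

For Theorem~\ref{thm:head}, heads at bounded distance give observables whose differences have approximately low rank, so Nayak's argument applies to $b'$ in place of the dimension. A pigeonhole argument among $2^n-1$ heads gives the term $\ln n$.

\section{Conclusion}

We determined the worst-case cost of raising the margin of a QNN, measured in the two norms that appear in its margin bounds. The ratio $H/\gamma$ is nearly preserved when the margin is raised, and the ratio $b/\gamma$ is preserved up to a constant when it is lowered. Both fail exponentially in the other direction. With $b$ held fixed, a small margin can therefore be a property of the decisions themselves, which no other circuit can repair.

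Our constants are not optimized, and the hard networks are constructed for the purpose. The factor $\sqrt{\ln L}$ is proved necessary only for amplifiers that keep the angles and their order. We do not know whether it survives an arbitrary reparametrization. Theorem~\ref{thm:head} assumes a fixed encoding, and the joint trade-off between $H'$ and $b'$ when both parts are trainable remains open.

\appendix

\section{Storing Symbols in Quantum States}

Both lower bounds use the next two lemmas. The first combines the argument of \citet{nayak1999} with the cutoff-rate bound on the Holevo information \citep{holevo2000}. The second is the encoding of \citet{jayram2008} over a general alphabet.

\begin{lemma}\label{lem:info}
Let $Y$ be uniform on $[Q]^p$, and let $\rho_Y$ be states with $\rho_Y\preceq\sigma$ for all $Y$. Put $\rho_{i,k}=\bbE[\rho_Y\mid Y_i=k]$. Suppose that for all $i$ and $k\ne k'$, some measurement distinguishes $\rho_{i,k}$ from $\rho_{i,k'}$ with error at most $\eta\le1/2$ on each. Then
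\begin{equation*}
\ln\tr\sigma\ge-p\ln\Big(Q^{-1}+(1-Q^{-1})\,2\sqrt{\eta(1-\eta)}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
The Holevo information is $\chi=\min_\omega\bbE D(\rho_Y\|\omega)$, where $D$ is the relative entropy. Taking $\omega=\sigma/\tr\sigma$ and using operator monotonicity of the logarithm gives $\chi\le\ln\tr\sigma$. Since the $Y_i$ are independent, the chain rule and strong subadditivity give $\chi\ge\sum_i\chi_i$, where $\chi_i=\bbE_kD(\rho_{i,k}\|\bar\rho)$ and $\bar\rho=\bbE\rho_Y$. The inequality $D(\rho\|\omega)\ge-2\ln\tr\sqrt\rho\sqrt\omega$, followed by Jensen and Cauchy--Schwarz, yields
\begin{equation*}
\chi_i\ge-2\ln\tr\big(\bbE_k\sqrt{\rho_{i,k}}\,\sqrt{\bar\rho}\big)\ge-\ln\bbE_{k,k'}\tr\big(\sqrt{\rho_{i,k}}\sqrt{\rho_{i,k'}}\big).
\end{equation*}
For $k\ne k'$ the last trace is at most the fidelity $\|\sqrt{\rho_{i,k}}\sqrt{\rho_{i,k'}}\|_1$. Fidelity does not decrease under measurement, so it is at most $2\sqrt{\eta(1-\eta)}$.
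\end{proof}

\begin{lemma}\label{lem:code}
Let $p$ be odd, and let $w=(w_{i,k})_{i\le p,\,k\le Q}$ be independent uniform vectors in $\{\pm1\}^t$. Fix $Y\in[Q]^p$, and let $z=z(Y,w)$ be the coordinatewise majority of $w_{1,Y_1},\dots,w_{p,Y_p}$. If $Y_i=k\ne k'$ and $v=(w_{i,k}-w_{i,k'})/2$, then $\langle v,z\rangle/t\ge1/(6\sqrt p)$ except with probability $e^{-t/(72p)}$.
\end{lemma}

\begin{proof}
The variables $v_az_a$ are independent and lie in $[-1,1]$. Since $w_{i,k'}$ is independent of $z$, their mean is $\frac12\binom{p-1}{(p-1)/2}2^{1-p}\ge1/(2\sqrt{2p})\ge1/(3\sqrt p)$. Hoeffding's inequality gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:enc}}

\subsection{Construction of the Amplifier}

Let $T=\lceil8\gamma^{-2}\ln(4/\epsilon)\rceil$. The \emph{doubled network} replaces every encoding gate $V$ by $V^{\otimes T}\otimes\overline V^{\otimes T}$. It has the form \eqref{eq:form} with generators
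\begin{equation*}
K_j=\sum_{a=1}^TH_j^{(a)}-\sum_{a=T+1}^{2T}\overline H_j^{(a)},
\end{equation*}
where the superscript names the copy. Its head is $U^{\otimes T}\otimes I$. It measures the first $T$ copies and returns a most frequent label.

By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, the empirical distribution function of these labels is uniformly less than $\gamma/4$ away from the true one, except with probability $2e^{-T\gamma^2/8}\le\epsilon/2$. Every frequency then has error less than $\gamma/2$, so a label of margin at least $\gamma$ wins.

The amplifier is the doubled network with $K_j$ replaced by
\begin{equation*}
H_j'=K_j\,\mathbf 1\big(|K_j|\le\lambda\|H_j\|\big).
\end{equation*}
Thus $\|H_j'\|\le\lambda\|H_j\|$. It suffices to choose $\lambda$ so that the replacement moves the final state by at most $\epsilon/2$ in Euclidean norm, since no probability then changes by more than $\epsilon/2$. The choice $\lambda=2T$ changes nothing. We show next that $\lambda=O(\sqrt{T(\ell+\ln L)})$ and $\lambda=O(\sqrt{T(\ell+N)})$ also suffice. The smallest of the three choices gives the upper bound.

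\subsection{Truncation Error in Terms of Depth}

Every intermediate state of the doubled encoding has the form $\Xi=\xi^{\otimes T}\otimes\overline\xi^{\otimes T}$. Measuring $\overline H_j$ in $\overline\xi$ gives the same distribution as measuring $H_j$ in $\xi$. In the state $\Xi$, the observable $K_j$ is therefore a sum of $2T$ independent variables in $[-\|H_j\|,\|H_j\|]$ with total mean zero. By Hoeffding's inequality, the truncated eigenspaces have weight at most $2e^{-\lambda^2/(4T)}$. Hence
\begin{equation*}
\big\|(e^{iK_j\phi_j}-e^{iH_j'\phi_j})\,\Xi\big\|\le2\sqrt2\,e^{-\lambda^2/(8T)}.
\end{equation*}
Replace the gates one at a time, starting from the last, so that each replacement acts on a state of this form. The total error is at most $2\sqrt2Le^{-\lambda^2/(8T)}$, which is below $\epsilon/2$ for $\lambda=\sqrt{8T\ln(6L/\epsilon)}$.

\subsection{Truncation Error in Terms of Width}

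We use the following standard facts about harmonic polynomials of bidegree $(q,q)$ on $\bbC^N$ \citep{folland1975}. As a representation of the unitary group, $\mathrm{Sym}^T(\bbC^N)\otimes\overline{\mathrm{Sym}^T(\bbC^N)}$ is the direct sum of inequivalent irreducibles $\cV_0,\dots,\cV_T$. The representation $\cV_q$ also occurs in $(\bbC^N)^{\otimes q}\otimes(\overline{\bbC^N})^{\otimes q}$. Its dimension and its zonal spherical function are
\begin{equation*}
d_q=\frac{2q+N-1}{N-1}\binom{q+N-2}{q}^2,\qquad
Z_q(u)=\frac{(-1)^q(N-2)!}{(q+N-2)!\,(1-u)^{N-2}}\,\frac{d^q}{du^q}\big[u^q(1-u)^{q+N-2}\big].
\end{equation*}
Here $u=|\langle0|V|0\rangle|^2$, which has density $(N-1)(1-u)^{N-2}$ for a Haar unitary $V$.

Let $\omega_q$ be the squared norm of the component of the initial state in $\cV_q$, with $\omega_q=0$ for $q>T$. The expectation of $V^{\otimes T}\otimes\overline V^{\otimes T}$ in the initial state is $u^T=\sum_q\omega_qZ_q(u)$. Schur orthogonality and $q$ integrations by parts give
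\begin{equation*}
\omega_q=d_q\int_0^1u^TZ_q(u)(N-1)(1-u)^{N-2}\,du=d_q\,\frac{(N-1)!\,(T!)^2}{(T-q)!\,(T+q+N-1)!}.
\end{equation*}
For $1\le q\le T$ it follows that
\begin{equation*}
\frac{\omega_{q+1}}{\omega_q}=\frac{2q+N+1}{2q+N-1}\Big(\frac{q+N-1}{q+1}\Big)^2\frac{T-q}{T+q+N}\le\exp\Big(\frac{2N}q-\frac{2q}T\Big).
\end{equation*}
For $q\ge q_0=\lceil\sqrt{2NT}\rceil$ this is at most $e^{-q/T}$, so $\omega_{q+r}\le e^{-r^2/(2T)}\omega_q$ for every integer $r\ge0$. Summing over $q\ge q_0$ gives $\sum_{q\ge q_0+r}\omega_q\le e^{-r^2/(2T)}$.

Take $r=\lceil2\sqrt{T\ln(4/\epsilon)}\rceil$ and $\lambda=2(q_0+r)$. On $\cV_q$ the operator $K_j$ has norm at most $2q\|H_j\|$. Hence $H_j'=K_j$ on $\bigoplus_{q\le q_0+r}\cV_q$, and this subspace is invariant under every gate of the doubled encoding. The two encodings act identically on it. Their final states therefore differ by at most $2e^{-r^2/(4T)}\le\epsilon/2$, independently of $L$. This completes the upper bound.

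\subsection{A One-Qubit Lower Bound}\label{app:onequbit}

Let $\PX,\PY,\PZ$ be the Pauli matrices, and put $\vartheta=\arcsin\gamma\le\pi/6$. Consider a qubit with $H_j=-\PY/2$ for all $j$, measured in the $\PX$ basis, so that $H=\sqrt L/2$. Any other qubits are idle. Conjugation by $\PX$ reverses a rotation and commutes with the measurement. On inputs $x=(s,\beta)\in\{\pm1\}^L\times\bbR$ we can therefore realize the score
\begin{equation}\label{eq:sine}
f=\sin(\beta+\langle s,\phi\rangle).
\end{equation}

An amplifier with $H'\le\lambda H$ has a generator with $\|H_j'\|\le\lambda/2$. Fix $s=(1,\dots,1)$ and $\beta=0$, and set the other angles to zero. As functions of $\phi_j$, the probabilities $h'_\pm$ extend to entire functions with $h'_++h'_-=1$ and $|h'_\pm(\zeta)|\le e^{\lambda|\operatorname{Im}\zeta|}$. Moreover, $h'_-\le\epsilon$ on $[\vartheta,5\vartheta]$ and $h'_+\le\epsilon$ on $[-5\vartheta,-\vartheta]$.

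Seen from $2i\vartheta$, each interval has harmonic measure $(\arctan\frac52-\arctan\frac12)/\pi>1/5$ in the upper half-plane. The two-constants theorem, applied to $e^{i\lambda\zeta}h'_\pm(\zeta)$, gives $1\le2e^{2\lambda\vartheta}\epsilon^{1/5}$. Also $h'_+$ is $\lambda$-Lipschitz on the real line, so $2\lambda\vartheta\ge1/2$. Hence $2\lambda\vartheta\ge\max\{1/2,\ \ell/5-\ln2\}\ge\ell/12$, and
\begin{equation}\label{eq:basic}
\Lambda\gtrsim\ell/\gamma .
\end{equation}

\subsection{A Two-Stage Network}

Let $p$ be odd, let $t=\lceil216p\ell\rceil$, and assume
\begin{equation}\label{eq:fit}
4t\le\min\{2^n,\ln L\}.
\end{equation}
In particular $L\ge2\cdot4^t$. The network has one input and a trivial head. Its first $n-1$ qubits hold a uniform superposition of $2t$ basis states $|a\rangle$. Its last qubit starts in $|0\rangle$ and is measured in the $\PX$ basis. For $s\in\{\pm1\}^{2t}$, let $D_s$ be diagonal with entry $s_a$ at $|a\rangle$ and $1$ at the unused basis states.

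The \emph{first stage} consists of $L-4^t$ generators $-\frac12D_s\otimes\PY$, with $s$ cycling through $\{\pm1\}^{2t}$. The \emph{second stage} consists of the $4^t$ generators $-\frac12D_s\otimes\PZ$. Again $H=\sqrt L/2$. If $s(j)$ denotes the sign vector of gate $j$, the score is
\begin{equation*}
f=\frac1{2t}\sum_{a=1}^{2t}\sin\theta_a\cos\alpha_a,\qquad\theta=\sum_{j\text{ in stage 1}}\phi_js(j),\qquad\alpha=\sum_{j\text{ in stage 2}}\phi_js(j).
\end{equation*}

Fix an amplifier with $H'\le\lambda H$. Every sign vector occurs in the first stage at least $\lfloor L/4^t\rfloor-1\ge L/(3\cdot4^t)$ times. For each one, select the occurrence with the smallest $\|H_j'\|$. The mean of $\|H_j'\|^2$ over the selected gates is at most $3\lambda^2/4$, so at least half of them satisfy $\|H_j'\|\le2\lambda$. Since $4^t/2>\sum_{i<t}\binom{2t}i$, Sauer's lemma \citep{sauer1972} gives a set $\mathcal I$ of $t$ coordinates on which their sign vectors realize every pattern.

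Let $J$ contain one such gate for each pattern, and set all other first-stage angles to zero. From now on $\phi\in\bbR^J$, and $\theta$ denotes the restriction to $\mathcal I$. Then $\theta=S\phi$, where the columns of $S$ list $\{\pm1\}^t$, and $SS^{\mathsf T}=2^tI$.

Every $\alpha\in[0,\pi]^{2t}$ is $\pi$ times a convex combination of sign vectors, so admissible second-stage angles produce it. Given $v\in\{0,\pm1\}^{\mathcal I}$, take $\alpha_a=\arccos v_a$ on $\mathcal I$ and $\alpha_a=\pi/2$ elsewhere. The score becomes
\begin{equation*}
f_v(\theta)=\frac1{2t}\sum_{a\in\mathcal I}v_a\sin\theta_a .
\end{equation*}
Let $R(\phi)$ be the density matrix of the amplifier after the first stage, defined for all real $\phi$ by \eqref{eq:form}. At the second-stage angles chosen for $v$, the rest of the amplifier is a two-outcome measurement $\mathsf M_v$ on $R(\phi)$.

\subsection{Averaging over Equivalent Angles}

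Let $P=I-2^{-t}S^{\mathsf T}S$ be the projection onto $\ker S$, and let $g$ be a centered Gaussian vector with covariance $P/t$. Define
\begin{equation*}
\rho(\theta)=\bbE_g\,R\big(2^{-t}S^{\mathsf T}\theta+g\big).
\end{equation*}
The matrix $S$ maps the argument of $R$ to $\theta$. If $\|\theta\|_\infty\le1$, then $\|2^{-t}S^{\mathsf T}\theta\|_\infty\le1/2$, so the argument lies in $[-\pi,\pi]^J$ except with probability $2^{t+1}e^{-t(\pi-1/2)^2/2}\le e^{-t}$. If in addition $|f_v(\theta)|\ge\gamma$, then $\mathsf M_v$ applied to $\rho(\theta)$ returns the sign of $f_v(\theta)$ with error at most $\epsilon+e^{-t}$.

\begin{lemma}\label{lem:dominate}
For $0<\delta\le r/2$ there is a matrix $\sigma$ such that $\rho(\theta)\preceq\sigma$ for all $\theta\in[-\delta,\delta]^t$ and
\begin{equation*}
\ln\tr\sigma\le4\lambda r+tr^2/2+2t\delta/r .
\end{equation*}
\end{lemma}

\begin{proof}
Writing each adjoint gate as $e^{-iH_j'\phi_j}$ extends $R$ to an entire function with $\|R(\phi+iu)\|_1\le e^{4\lambda\|u\|_1}$ for real $\phi,u$. Hence $\rho$ is entire as well.

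Let $\zeta\in\bbC^t$ satisfy $\|\zeta\|_\infty\le r$. The convex hull of the columns of $S$ is $[-1,1]^t$, so $\operatorname{Im}\zeta=Su$ for some $u$ with $\|u\|_1\le r$. Then
\begin{equation*}
2^{-t}S^{\mathsf T}\zeta+g=2^{-t}S^{\mathsf T}\operatorname{Re}\zeta+iu+(g-iPu).
\end{equation*}
Shifting the contour of the Gaussian integral over $\ker S$ removes the term $-iPu$:
\begin{equation*}
\rho(\zeta)=e^{t\|Pu\|^2/2}\;\bbE_g\Big[e^{-it\langle g,Pu\rangle}R\big(2^{-t}S^{\mathsf T}\operatorname{Re}\zeta+g+iu\big)\Big].
\end{equation*}
Since $\|Pu\|\le\|u\|_1\le r$, we obtain $\|\rho(\zeta)\|_1\le e^{4\lambda r+tr^2/2}$.

Expand $\rho(\theta)=\sum_\nu\rho_\nu\theta^\nu$ over multi-indices $\nu$. The coefficients are Hermitian, and Cauchy's estimates give $\|\rho_\nu\|_1\le r^{-|\nu|}e^{4\lambda r+tr^2/2}$. The matrix $\sigma=\sum_\nu\delta^{|\nu|}|\rho_\nu|$ dominates $\rho(\theta)$ on $[-\delta,\delta]^t$. Its trace is at most $(1-\delta/r)^{-t}e^{4\lambda r+tr^2/2}$, and $-\ln(1-\delta/r)\le2\delta/r$.
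\end{proof}

\subsection{Completing the Lower Bound}

Put $\delta=24\gamma\sqrt p$, and suppose for now that $\delta\le1$. With $z$ as in Lemma~\ref{lem:code}, define
\begin{equation*}
\rho_Y=\bbE_w\big[|w\rangle\langle w|\otimes\rho(\delta z(Y,w))\big].
\end{equation*}
These states are dominated by $\bbE_w|w\rangle\langle w|\otimes\sigma$, whose trace is $\tr\sigma$ for every alphabet size $Q$.

To distinguish $Y_i=k$ from $Y_i=k'$, read $w$ and apply $\mathsf M_v$ with $v=(w_{i,k}-w_{i,k'})/2$. We have $f_v(\delta z)=\sin\delta\,\langle v,z\rangle/(2t)$ and $\sin\delta\ge\delta/2$. By Lemma~\ref{lem:code}, this score is at least $\gamma$ in the first case and at most $-\gamma$ in the second, except with probability $\epsilon^3$. The total error is at most $\epsilon+e^{-t}+\epsilon^3\le\eta$, where $\eta=9\epsilon/8$.

Now $4\eta(1-\eta)\le\min\{0.81,\,4.5\epsilon\}\le e^{-\ell/10}$. Letting $Q\to\infty$ in Lemma~\ref{lem:info} gives $\ln\tr\sigma\ge p\ell/20\ge\kappa t$, with $\kappa=1/4340$.

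Choose $r=8\delta/\kappa$. If $p\le c\gamma^{-2}$ for a small enough constant $c$, then $r^2\le\kappa/2$, and in particular $\delta\le1$. Lemma~\ref{lem:dominate} gives $\kappa t\le4\lambda r+\kappa t/2$, so
\begin{equation}\label{eq:strong}
\lambda\ge\frac{\kappa^2t}{64\delta}\gtrsim\frac{\ell\sqrt p}{\gamma}.
\end{equation}

Let $\mu=\min\{\gamma^{-2},\,2^n/\ell,\,(\ln L)/\ell\}$. Both \eqref{eq:fit} and the condition on $p$ hold when $p\le c'\mu$ for a small constant $c'$. If $c'\mu\ge1$, use \eqref{eq:strong} with the largest such odd $p$. Otherwise use \eqref{eq:basic}. In both cases $\Lambda\gtrsim(\ell/\gamma)\sqrt{1+\mu}$, which is at least the expression in the theorem. \hfill$\qed$

\section{Proof of Theorem~\ref{thm:head}}

\subsection{Upper Bound}\label{app:headupper}

Put $M=E_+-E_-$, $A=\Uref^\dagger M\Uref$ and $F=\Uref^\dagger U-I$. With $f_0=\psi^\dagger A\psi$ and $\Delta=U^\dagger MU-A$, the score is
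\begin{equation}\label{eq:expand}
f=f_0+\psi^\dagger\Delta\psi=f_0+2\operatorname{Re}\langle A\psi,F\psi\rangle+\langle F\psi,AF\psi\rangle .
\end{equation}
We have $\|\Delta\|\le2$ and $\|\Delta\|_1\le2b$, and hence $\|\Delta\|_F\le2\sqrt b$. The column norms $c_j$ of $F$ sum to at most $b$. Since $F$ is normal, they are also its row norms.

\paragraph{A randomized sketch.}
Let $d=\lceil C(b+\gamma^{-2})\rceil$ and $T=\lceil C\gamma^{-2}\rceil$. Let $G$ be a $d\times N$ matrix of independent centered complex Gaussians of variance $1/d$, and put $\xi=G\psi/\|G\psi\|$. Then $G^\dagger\xi=\|G\psi\|\psi+g/\sqrt d$, where $g$ is a standard complex Gaussian on $\psi^\perp$ independent of $G\psi$. Therefore
\begin{equation*}
\xi^\dagger G\Delta G^\dagger\xi-\frac{\tr\Delta}d-\psi^\dagger\Delta\psi
=(\|G\psi\|^2-1)\,\psi^\dagger\Delta\psi+\frac{2\|G\psi\|\operatorname{Re}\psi^\dagger\Delta g}{\sqrt d}+\frac{g^\dagger\Delta g-\tr\Delta}d .
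\end{equation*}
The three terms have root mean square at most $2/\sqrt d$, $4/\sqrt d$ and $(2\sqrt b+2)/d$. Moreover $\|G\Delta G^\dagger\|\le\|G|\Delta|^{1/2}\|^2$, and Chevet's inequality \citep{vershynin2018} gives
\begin{equation*}
\bbE\|G|\Delta|^{1/2}\|=O\big(\|\Delta\|^{1/2}+\sqrt{\|\Delta\|_1/d}\big)=O(1).
\end{equation*}

The sketch consists of $\xi^{\otimes T}$ and the value $f_0$ rounded to within $\gamma/8$. To estimate $f$, measure $G\Delta G^\dagger$ on each copy, average the outcomes, subtract $\tr\Delta/d$, and add the rounded value. For large $C$, the inequalities of Markov and Chebyshev show that the estimate is within $\gamma/2$ of $f$ with probability at least $7/8$. Since $\xi^{\otimes T}$ is symmetric, the sketch occupies dimension $O(\gamma^{-1})\binom{d+T-1}T$. The logarithm of this dimension is $O(\gamma^{-2}\ln(2+b\gamma^2))$.

\paragraph{Finitely many representatives.}
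Let $\beta=c\gamma$. For each head, the set $J=\{j:c_j>\beta^2/b\}$ has at most $b^2/\beta^2$ elements, and $F$ is within $\sqrt2\beta$ of its $J\times J$ block in Frobenius norm. Group the heads by $J$ and by this block, rounded entrywise to precision $\beta^3/b^2$.

For the inputs, note that $\|F\chi\|$ and $\|F^\dagger\chi\|$ are at most $b\|\chi\|_\infty$ for every vector $\chi$. Round the real and imaginary parts of $\psi$ and $A\psi$ toward zero to multiples of $\beta/b$. This leaves $O(b^2/\beta^2)$ nonzero entries. Group the inputs by these rounded vectors and by $f_0$ rounded to precision $\beta$.

There are $\exp(n\,(b/\gamma)^{O(1)})$ groups of each kind. Choose a representative of each group. By \eqref{eq:expand}, passing to representatives changes the score by $O(\beta)$, which is at most $\gamma/4$ for small $c$.

\paragraph{Removing the randomness.}
By Hoeffding's inequality and a union bound, there are $K=n\,(b/\gamma)^{O(1)}$ matrices $G_1,\dots,G_K$ such that the sketch with a uniformly chosen $G_k$ succeeds with probability at least $3/4$ for every pair of representatives. The amplifier encodes an input as $K^{-1/2}\sum_k|k\rangle|\mathrm{sketch}_k\rangle|0\rangle$, using its representative. Its head is controlled on $k$ and is a unitary dilation of the measurement that writes the sign of the estimate on the last qubit. That qubit is then measured.

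The distance bound is at most twice the total dimension. Since $\ln(b/\gamma)=O(\gamma^{-2}\ln(2+b\gamma^2))$, the upper bound follows.

\subsection{From Distance Bounds to Dimension}

Suppose that two heads $U_i^\pm$ have opposite scores $\pm f_i$. In a $(\gamma,1/4)$-amplifier with distance bound $b'$, let $\Gamma_i$ be half the difference of the two corresponding score observables. The two new heads differ by at most $2b'$ in trace norm. Hence, for $y=\pm1$,
\begin{equation}\label{eq:gamma}
\|\Gamma_i\|\le1,\qquad\|\Gamma_i\|_1\le2b',\qquad yf_i(x)\ge\gamma\ \Longrightarrow\ y\,\psi'(x)^\dagger\Gamma_i\psi'(x)\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:rank}
Suppose that there are $p$ such pairs of heads and inputs $x_Y$ for $Y\in\{\pm1\}^p$, all of which may depend on a finite random variable $w$. If $\Pr_w[Y_if_i(x_Y)\ge\gamma]\ge0.95$ for all $Y$ and $i$, then $\ln(16pb'+1)\ge p/100$.
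\end{lemma}

\begin{proof}
Fix $w$, and obtain $\widetilde\Gamma_i$ from $\Gamma_i$ by setting its eigenvalues of modulus at most $1/8$ to zero. Its rank is at most $16b'$. Measure whether $\psi'(x_Y)$ lies in the sum of the ranges of the $\widetilde\Gamma_i$, and replace it by an orthogonal flag state if it does not. The resulting state lives in dimension at most $16pb'+1$ and has the same expectation of each $\widetilde\Gamma_i$.

Adjoin a register holding $w$. The joint states are dominated by $\bbE_w|w\rangle\langle w|\otimes I$, which has trace at most $16pb'+1$. Reading $w$ and measuring $(I\pm\widetilde\Gamma_i)/2$ recovers $Y_i$ with error at most $5/16+0.05<2/5$. Apply Lemma~\ref{lem:info} with $Q=2$ and $\eta=2/5$.
\end{proof}

In particular, $\ln b'\gtrsim p$ once $p$ exceeds an absolute constant.

\subsection{Dependence on the Margin and the Distance Bound}

The \emph{star network} takes all unit vectors $\psi\in\bbC^N$ as inputs. Its measurement is $(I\pm M)/2$ with $M=|0\rangle\langle1|+|1\rangle\langle0|$. For $2\le j<N$, the head $U_j^\pm$ sends $|1\rangle$ to $\pm|j\rangle$ and $|j\rangle$ to $\pm|1\rangle$. The head $U_1^\pm$ multiplies $|1\rangle$ by $\pm1$. All other basis vectors are fixed. The distance bound is $2\sqrt2\le b$, and $f_j=2\operatorname{Re}\overline{\psi_0}\psi_j$.

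For any nonempty set $J$ of at most $\gamma^{-2}$ indices and any signs $Y_j$, the input
\begin{equation}\label{eq:star}
\frac1{\sqrt2}|0\rangle+\frac1{\sqrt{2|J|}}\sum_{j\in J}Y_j|j\rangle
\end{equation}
has $Y_jf_j\ge\gamma$ for all $j\in J$. Lemma~\ref{lem:rank} with $p=\lfloor\gamma^{-2}\rfloor\le N-1$ gives $\ln B\gtrsim\gamma^{-2}$ when $\gamma_0$ is small. This is the first term of the theorem if $b\gamma^2<48$.

Now let $b\gamma^2\ge48$. Let $p_0$ be the largest odd integer at most $\gamma^{-2}/36$, and put $t=216p_0$ and $q=\lfloor\log_2(b/(4t))\rfloor$. Since $t\le6\gamma^{-2}$, we have $q\gtrsim\ln(2+b\gamma^2)$. Identify a coordinate subspace of $\bbC^N$ with $\bbC^t\otimes(\bbC^2)^{\otimes q}\otimes\bbC^2$, whose dimension is at most $b/2\le N$. The heads are all unitaries on this subspace, extended by the identity, so $b$ is a distance bound. The last qubit is measured.

Encode $q$ blocks of $p_0$ bits as vectors $z^1,\dots,z^q\in\{\pm1\}^t$ using Lemma~\ref{lem:code} with $Q=2$. Take the input state $t^{-1/2}\sum_a|a\rangle|z_a^1,\dots,z_a^q\rangle|0\rangle$. For any $l\le q$ and $v\in\{0,\pm1\}^t$, a controlled rotation of the last qubit has score $\langle v,z^l\rangle/t$, and $-v$ gives the opposite score. Each of the $qp_0$ bits is thus read with margin $1/(6\sqrt{p_0})\ge\gamma$, except with probability $e^{-3}<0.05$. Lemma~\ref{lem:rank} gives $\ln B\gtrsim qp_0\gtrsim\gamma^{-2}\ln(2+b\gamma^2)$.

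\subsection{Dependence on the Number of Qubits}

Take $\gamma\le1/16$ and an amplifier of the star network, with $\Gamma_1,\dots,\Gamma_{N-1}$ as in \eqref{eq:gamma}. Let $\Sigma$ be the average of the $\Gamma_j^2$, so that $\tr\Sigma\le2b'$. Put $\beta=2^{-18}$, and let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $\beta/b'$. Its rank $r$ is at most $2b'^2/\beta$.

The matrices $\Pi\Gamma_j\Pi$ lie in the spectral-norm unit ball of a real space of dimension $r^2$. This ball can be split into at most $9^{r^2}$ cells of diameter at most $1/2$. Suppose that $N-1\ge2\cdot9^{r^2}$. Then there are at least $(N-1)/4$ disjoint pairs $(j,j')$ whose two members share a cell. For a uniformly random such pair, $O=(\Gamma_j-\Gamma_{j'})/2$ satisfies
\begin{equation*}
\|O\|\le1,\qquad\|\Pi O\Pi\|\le\tfrac14,\qquad\bbE\,O^2\preceq2\Sigma,
\end{equation*}
where the last bound uses $O^2\preceq(\Gamma_j^2+\Gamma_{j'}^2)/2$.

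Let $\bar O$ be the average of $128$ independent copies $O_1,\dots,O_{128}$. They involve at most $256\le\gamma^{-2}$ indices. Give the first member of each pair the sign $+$ and the second the sign $-$. Then \eqref{eq:star} and \eqref{eq:gamma} show that $\|\bar O\|\ge1/2$ always. Since $\|\bar O\|\le\|\Pi\bar O\Pi\|+2\|\Pi^\perp\bar O\|$, we get $\|\Pi^\perp\bar O\|^2\ge1/64$.

On the other hand, independence gives
\begin{equation*}
\bbE\|O_1\Pi^\perp O_2\|_F^2=\tr\big(\Pi^\perp(\bbE O^2)\,\Pi^\perp(\bbE O^2)\big)\le\frac{2\beta}{b'}\cdot4b'=8\beta .
\end{equation*}
Expanding $\bar O\Pi^\perp\bar O$ then yields $\bbE\|\Pi^\perp\bar O\|^2\le1/128+\sqrt{8\beta}<1/64$, a contradiction.

Thus $N-1<2\cdot9^{r^2}$, so $n\le C(1+b')^4$. The previous subsection shows that $b'\ge2$ when $\gamma_0$ is small, and therefore $\ln B\gtrsim\ln n$. The larger of the two lower bounds is at least half their sum, which completes the proof. \hfill$\qed$

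\section{Proofs of the Propositions}

\subsection{Proof of Proposition~\ref{prop:reparam}}

Use the network \eqref{eq:sine}, and put $\vartheta=\arcsin\gamma$ and $\lambda=H'/H$. Let $\phi,\tilde\phi\in[0,1]^L$ satisfy $\|\phi-\tilde\phi\|_1\ge2\vartheta$. Flipping the signs of $s$ one at a time moves $\langle s,\phi-\tilde\phi\rangle$ from $\|\phi-\tilde\phi\|_1$ to its negative in steps of at most $2$. Some $s$ therefore puts it in $[2\vartheta,2\vartheta+2]\subset[2\vartheta,\pi]$. With $\beta=-\langle s,\phi+\tilde\phi\rangle/2$, the score is at least $\gamma$ at $\phi$ and at most $-\gamma$ at $\tilde\phi$.

The two output probabilities of the amplifier then differ by at least $1/2$. Telescoping over its gates gives
\begin{equation*}
\sum_j\|H_j'\|\,|\Phi_j(\phi)-\Phi_j(\tilde\phi)|\ge\tfrac12 .
\end{equation*}
Let $V$ be the volume of the unit $\ell_1$ ball. A maximal $2\vartheta$-separated subset of $[0,1]^L$ has at least $(2\vartheta)^{-L}/V$ points. The open $\ell_1$ balls of radius $1/4$ around their images $(\|H_j'\|\Phi_j(\phi))_j$ are disjoint. Comparing volumes and applying the AM--GM inequality,
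\begin{equation*}
(8\vartheta)^{-L}\le\prod_j\big(2\pi\|H_j'\|+\tfrac12\big)\le\big(\pi\lambda+\tfrac12\big)^L .
\end{equation*}
The claim follows from $\vartheta\le\pi\gamma/3$. \hfill$\qed$

\subsection{Proof of Proposition~\ref{prop:down}}

(a) In the notation of Appendix~\ref{app:headupper}, put
\begin{equation*}
\chi=\frac12\begin{pmatrix}\psi\\A\psi\end{pmatrix},\qquad\Gamma=\begin{pmatrix}F^\dagger AF&F^\dagger\\F&0\end{pmatrix}.
\end{equation*}
Then $4\chi^\dagger\Gamma\chi=f-f_0$ by \eqref{eq:expand}. Also $\|\chi\|^2\le1/2$, $\|\Gamma\|\le6$ and $\|\Gamma\|_{2,1}\le4b$.

Add one basis vector $e$ with $\Gamma e=0$, and a final qubit that is measured in the $\PX$ basis. This fits in $n+3$ qubits. Encode the input as $\chi\otimes|0\rangle+\sqrt{1-\|\chi\|^2}\,e\otimes\xi$, where the qubit state $\xi$ has $\PX$-expectation $\tau f_0/(1-\|\chi\|^2)$. Use the head
\begin{equation*}
U'=\exp\big(-\tfrac i2\arcsin(4\tau\Gamma)\otimes\PY\big).
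\end{equation*}
The score is $4\tau\chi^\dagger\Gamma\chi+\tau f_0=\tau f$. Since $(U'-I)^\dagger(U'-I)\preceq\pi^2\tau^2\,\Gamma^2\otimes I$, comparing columns gives $\|U'-I\|_{2,1}\le2\pi\tau\|\Gamma\|_{2,1}\le8\pi\tau b$.

(b) Use the network \eqref{eq:sine} at $s=(1,\dots,1)$ and $\beta=\pi/2$. Its score on $\{0,\pi\}^L$ is the parity of $\phi/\pi$. If a second network reproduces these signs with margin $\gamma'$, the alternating sum of its scores over this cube is at least $2^L\gamma'$. That sum is obtained by replacing each trainable gate by the map $\rho\mapsto\rho-e^{i\pi H_j'}\rho\,e^{-i\pi H_j'}$, which multiplies trace norms by at most $2\pi\|H_j'\|$. Hence
\begin{equation*}
\gamma'\le\prod_j\pi\|H_j'\|\le\big(\pi H'/\sqrt L\big)^L\le(\pi\tau/2)^L .
\end{equation*}
\hfill$\qed$

\end{document}
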